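# A Sharp Existence Threshold for Sparse Logistic Regression under an Arbitrary Label Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support detection algorithms for $\ell_0$ logistic regression maximize the likelihood on a data-driven set of $T$ variables, and no maximizer exists if that set separates the sample. We determine the size at which separating sets appear, for Gaussian features with $p\gg n$ and any conditional distribution of the labels. With $\lambda=\log(p/n)/n$, the smallest such size $T^*$ satisfies
$$\lambda T^*=\inf_b\big\{\mathbb E[-\log\Phi(yx^\top b)]+\lambda\|b\|_0\big\}+o_P(1).$$
Thus a population *probit* problem decides whether the logistic problem has a solution. The same problem gives the test error of the sparsest separating classifiers. When the signal is sufficiently sparse, a probit version of the ASDARL path attains the threshold.

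**Key words.** High-dimensional data analysis, $\ell_0$ penalty, logistic regression, separation, phase transition.

## 1 Introduction

Binary regression with many more variables than observations is often fitted under a sparsity constraint. Given $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i\le n$, one considers
$$\min_{\|\beta\|_0\le T}F(\beta),\qquad F(\beta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_ix_i^\top\beta}\big).\tag{1.1}$$
The SDARL algorithm of Li, Jiao, Lu and Kang [11] alternates between minimizing $F$ on an active set and updating that set by a line search. Its adaptive version, ASDARL, increases $T$ up to $Q=n/\log n$.

Both algorithms presuppose that the restricted minimizer exists. This fails when the active set is *separating*, that is, when it supports a $\beta$ with $y_ix_i^\top\beta>0$ for all $i$. The case arises in Table 3 of [11], where five of 2000 variables classify all 62 colon-cancer training samples correctly. We therefore ask: **how large can $T$ be before a separating set exists, and what do the first separating classifiers predict?**

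For variables fixed in advance, existence is well understood. Cover [6] found the threshold for random labels, and Candès and Sur [4] found it for the Gaussian logistic model. Other links are treated in [16] and finite samples in [5]. These results do not locate the threshold after variable selection.

For selected variables, the VC dimension of sparse halfspaces [1] identifies the scale $T\log(p/T)\asymp n$, but gives neither a constant nor a dependence on the signal. Fan and Zhou [7] and Bickel, Kur and Nadler [3] study spurious sparse fits and sparse projections below this scale. The closest work is that of Xu, Ohzeki and Kabashima [18]. They approximate the threshold for random labels and $T\asymp n\asymp p$ by a nonrigorous replica calculation.

### 1.1 Contribution

We obtain the threshold without any model for the labels. Their dependence on $x$ may be nonlinear and nonsparse, and may change with $n$. We also determine the optimal probit loss at every sparsity level and the test error of the sparsest separators.

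There are two main ingredients.

1. An exact identity for the probit loss shows that, until that loss is nearly zero, one more variable can always gain about $\log(p/n)$ in log-likelihood. This holds for all active sets and all label vectors simultaneously.
2. Every sparse classifier splits approximately into a part from a subexponential family and a part that acts as Gaussian noise. This shows that no selection procedure gains more from chance.

### 1.2 Notation

Put $z_i=y_ix_i$, and let $z=yx$ be an independent copy. Expectations involving $z$ keep the sample fixed. The design matrix is $X$, with columns $X_j$. We write $\|u\|_\Sigma^2=u^\top\Sigma u$, and $u|_{\mathcal A}$ for $u$ with the entries outside $\mathcal A$ set to zero. The letter $Z$ denotes an independent standard normal variable, with density $\phi$ and distribution function $\Phi$. Let
$$\ell=-\log\Phi,\qquad \psi=-\ell'=\phi/\Phi,\qquad \widehat R(\beta)=\frac1n\sum_i\ell(z_i^\top\beta),\qquad R(\beta)=\mathbb E\,\ell(z^\top\beta),$$
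$$L=\log(p/n),\qquad \lambda=L/n,\qquad N=\lfloor1/\lambda\rfloor .$$
The smallest size of a separating set is $T^*$. "With high probability" means with probability tending to one.

### 1.3 Organization

Section 2 describes the algorithm, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Separation and the probit loss

Part (i) below is a form of the classical criterion of Albert and Anderson [2].

**Lemma 2.1.** *Suppose that every square submatrix of $X$ is nonsingular.*

*(i) Each of $F$ and $\widehat R$ attains its minimum over the vectors supported in $\mathcal A$ if and only if $\mathcal A$ is not separating. Hence (1.1) has a solution if and only if $T<T^*$.*

*(ii) If $\beta$ minimizes $\widehat R$ on $\mathcal A$ and $m_i=z_i^\top\beta$, then, for an absolute constant $C_0$,*
$$\sum_i\ell''(m_i)=\sum_i\psi(m_i)^2=:W,\qquad n\widehat R(\beta)\le C_0W.\tag{2.1}$$

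*Proof.* See Appendix A.1.

**Remark 2.1.** The equality in (2.1) resembles the information identity, but it holds exactly, for any data. It comes from $\Phi''(m)=-m\Phi'(m)$, which characterizes the probit link.

### 2.2 Probit ASDARL algorithm

Let $G(\mathcal A)$ be the infimum of $\widehat R$ over the vectors supported in $\mathcal A$. An SDARL iteration for this loss computes the restricted minimizer $\beta$ and $d=-\nabla\widehat R(\beta)$. It then replaces $\mathcal A$ by the set $\mathcal A'$ of the $|\mathcal A|$ largest entries of $|\beta+\tau d|$. The step $\tau$ is reduced until
$$\widehat R\big((\beta+\tau d)|_{\mathcal A'}\big)\le\widehat R(\beta)-\sigma\tau\|d_{\mathcal A'\setminus\mathcal A}\|^2,$$
where $\sigma\in(0,1/2)$. In particular $G(\mathcal A')\le G(\mathcal A)$.

> **Probit ASDARL Algorithm**
>
> **Step 0.** Choose a set $\mathcal A_0$ and an integer $q$. Put $k=0$.
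>
> **Step 1.** If $\mathcal A_k$ is separating (a linear feasibility test), stop. Otherwise compute the minimizer $\beta$ of $\widehat R$ on $\mathcal A_k$ and $d=-\nabla\widehat R(\beta)$.
>
> **Step 2.** Among the $q$ inactive indices with largest $|d_j|$, add one that minimizes $\inf_t\widehat R(\beta+te_j)$.
>
> **Step 3.** Apply any finite number of SDARL iterations, possibly none, ending them if a separating set appears. Call the result $\mathcal A_{k+1}$, increase $k$, and return to Step 1.

After the algorithm stops we put $G(\mathcal A_k)=0$.

**Remark 2.2.** Besides the loss, we have changed the warm start. In [11] the enlarged set comes from a unit gradient step. Here one variable enters, after $q$ univariate searches.

## 3 Threshold Analysis

**Assumption 3.1.** The pairs $(x_i,y_i)$ are i.i.d. and $x_i\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[\Lambda^{-1},\Lambda]$ for a fixed $\Lambda$. As $n\to\infty$, we have $p/n\to\infty$, $\log p=o(\sqrt n)$, and $q\to\infty$ arbitrarily slowly.

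This assumption is in force from now on. It includes the covariance $\Sigma_{jk}=\rho^{|j-k|}$ used in [11]. The first theorem converts probit loss into variables.

**Theorem 3.1.** *Fix $\epsilon>0$. With high probability over $X$, the following holds for every label vector in $\{-1,1\}^n$ and every $\mathcal A_0$. The algorithm stops after at most $(G(\mathcal A_0)+\epsilon)/\lambda$ stages, and*
$$G(\mathcal A_k)\le\big(G(\mathcal A_0)-\lambda k\big)_++\epsilon\qquad\text{for all }k.$$

*Proof.* See Appendix A.2.

For the main result, define the deterministic quantities
$$H_T=\inf_{\|b\|_0\le T}\{R(b)+\lambda\|b\|_0\},\qquad H=H_p.$$
Taking $b=0$ gives $H_T\le\log2<1$. Therefore $H_T=H$ for $T\ge N$.

**Theorem 3.2.** *For any sequence of conditional laws of $y$ given $x$,*
$$\lambda T^*=H+o_P(1).\tag{3.1}$$
*Moreover,*
$$\max_{0\le T\le p}\Big|\inf_{\|\beta\|_0\le T}\widehat R(\beta)-(H_T-\lambda T)_+\Big|=o_P(1).\tag{3.2}$$

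*Proof.* See Appendix A.3.

**Remark 3.1.** Fix $\epsilon>0$. If $T\log(p/n)\le(H-\epsilon)n$, then with high probability every logistic subproblem of size $T$ has a solution, however its variables were chosen. If $T\log(p/n)\ge(H+\epsilon)n$, then with high probability (1.1) has none. By Gibbs' inequality, $H$ is at least the conditional entropy of $y$ given $x$. So $T^*=(1+o_P(1))H/\lambda$ whenever that entropy stays away from zero.

Next we consider the test error $\operatorname{err}(\beta)=\mathbb P(z^\top\beta\le0)$.

**Theorem 3.3.** *Fix $\epsilon\in(0,1/4)$. With high probability, for every separating $\beta$ with $\lambda\|\beta\|_0\le H+\epsilon$, there is a vector $b$ supported in $\operatorname{supp}\beta$ such that*
$$R(b)+\lambda\|b\|_0\le H+3\epsilon,\qquad \big|\operatorname{err}(\beta)-\mathbb E\,\Phi(-z^\top b)\big|\le2\epsilon.$$

*Proof.* See Appendix A.4.

**Remark 3.2.** The quantity $\mathbb E\,\Phi(-z^\top b)$ is the error of the rule that predicts $+1$ with probability $\Phi(x^\top b)$. So a sparsest separator is as accurate as a random draw from a nearly optimal penalized probit model.

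When few variables carry the usable signal, the path from the empty set is asymptotically optimal.

**Theorem 3.4.** *Suppose that $H_K-H\to0$ for some sequence $K$ with $\lambda K\to0$, and take $\mathcal A_0=\emptyset$. Then the algorithm stops at a separating set of size $(H+o_P(1))/\lambda$. For each fixed $\alpha>0$,*
$$\max_{T\ge\alpha/\lambda}\Big\{G(\mathcal A_T)-\inf_{\|\beta\|_0\le T}\widehat R(\beta)\Big\}=o_P(1).$$

*Proof.* See Appendix A.5.

## 4 Illustrative Examples

Let $\mathbb P(y=1\mid x)=\pi(x^\top v)$ for a fixed measurable $\pi:\mathbb R\to(0,1)$, where $\|v\|_\Sigma=1$ and $\lambda\|v\|_0\to0$. Put $U=z^\top v$.

**Theorem 4.1.** *The function $a\mapsto\mathbb E\,\ell(aU)$ has a unique minimizer $a^*$. Let $h$ be its minimum value. Then $\lambda T^*\to h$ in probability, and Theorem 3.4 applies. The test errors of all sparsest separators converge in probability, uniformly, to $\mathbb E\,\Phi(-a^*U)$.*

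*Proof.* See Appendix A.6.

### 4.1 Logistic regression

For $\pi(t)=1/(1+e^{-\gamma t})$ the constant is
$$h(\gamma)=\min_a\int_{\mathbb R}\frac{2\phi(u)}{1+e^{-\gamma u}}\,\log\frac1{\Phi(au)}\,du .$$
Without selection, the corresponding threshold for $T/n$ is $\min_a\mathbb E(Z-aU)_+^2$ [4].

Suppose $p=n^c$ with $c>1$, so that $\lambda Q=c-1$. If $c<1+h(\gamma)$, then with high probability every subproblem up to the cap $Q$ is solvable. If $c>1+h(\gamma)$, then with high probability (1.1) loses its solution before the cap is reached.

### 4.2 Flipped labels

Let $y=\operatorname{sign}(x^\top v)$, flipped independently with probability $\eta<1/2$. For $a\ge1$ we have $\mathbb E\,\ell(aU)\asymp a^{-1}+\eta a^2$, while for $a\le1$ this expectation is bounded away from zero. As $\eta\downarrow0$, it follows that $a^*\asymp\eta^{-1/3}$ and $h\asymp\eta^{1/3}$. The limiting test error is
$$\eta+(1-2\eta)\,\mathbb E\,\Phi(-a^*|Z|)\asymp\eta^{1/3}.$$
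Sparsest interpolation therefore turns a noise rate $\eta$ into an error of order $\eta^{1/3}$.

## 5 Conclusion

For Gaussian features, the population $\ell_0$-penalized probit problem determines both when sparse logistic regression ceases to have a solution and how well the first separators predict. Formula (3.1) has an additive error, so it does not give the order of $T^*$ when $H\to0$. We prove algorithmic optimality only under the condition of Theorem 3.4. The original logistic ASDARL path cannot meet a separating set before $T^*$, and how much later it does so remains open.

## Appendix

We use the standard bounds $0<\ell''=\psi(\psi+m)<1$ [14]. They give $-m<\psi(m)\le1+|m|$. The expansion $\psi(-t)=t+t^{-1}+O(t^{-3})$ as $t\to\infty$, together with the Gaussian decay of $\psi$ at $+\infty$, shows that $\ell'''=\psi(1-\ell'')-\ell''(\psi+m)$ is bounded. We also use
$$\mathbb E\,\Phi(m+sZ)=\Phi\big(m/\sqrt{1+s^2}\big).\tag{A.1}$$
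Under Assumption 3.1, the hypothesis of Lemma 2.1 holds almost surely.

### A.1 Proof of Lemma 2.1

(i) On a separating set, both losses are positive and have infimum zero. Every set of size at least $n$ is separating.

Let $|\mathcal A|<n$, and suppose that a nonzero $\beta$ supported in $\mathcal A$ has all margins $z_i^\top\beta\ge0$. Fewer than $|\mathcal A|$ margins vanish, and the corresponding rows of $X_{\mathcal A}$ are independent. A small perturbation therefore makes all margins positive. So on a nonseparating set every nonzero direction has a negative margin, and both losses are coercive.

(ii) Differentiating $\widehat R(t\beta)$ at $t=1$ gives $\sum_i m_i\psi(m_i)=0$. Since $\ell''=\psi^2+m\psi$, the identity follows. Also,
$$\sum_i(m_i)_+\psi(m_i)=\sum_i(-m_i)_+\psi(m_i)\le W.$$
The ratio $\ell/\psi^2$ is bounded on $(-\infty,1]$, and $\ell/(m\psi)$ is bounded on $[1,\infty)$. Hence $\ell\le C(\psi^2+m_+\psi)$, and summing proves the inequality. ∎

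### A.2 Proof of Theorem 3.1

We need three properties of the design. The first is a version of Gluskin's bound on the inradius of a Gaussian polytope [9].

**Lemma 1.** *Fix $\epsilon,\eta\in(0,1)$ and put $B=\lceil8\Lambda/\eta^2\rceil$. With high probability:*

*(i) for every $w\in\mathbb R^n$, at least $n$ columns satisfy $|X_j^\top w|\ge(1-\epsilon)\sqrt{2L}\,\|w\|$;*

*(ii) $\sum_iX_{ij}^4\le16n$ for every $j$;*

*(iii) for every $w\in[0,1]^n$, fewer than $B$ columns satisfy $\sum_iw_i(X_{ij}^2-1)>\eta n$.*

*Proof.* (i) Put $t=(1-\epsilon)\sqrt{2L}$. For a unit vector $w$, let
$$f(w)=\Big(\sum_j\min\{(|X_j^\top w|-t)_+,1\}^2\Big)^{1/2}.$$
It suffices to show that $f(w)^2\ge n$ for all such $w$. For large $n$,
$$\mu^2:=\mathbb Ef(w)^2\ge p\,\mathbb P(|Z|\ge t+1)\ge ne^{\epsilon L}.$$
Since $X^\top w\sim\mathcal N(0,\Sigma)$, the variable $f(w)$ is a $\sqrt\Lambda$-Lipschitz function of a standard Gaussian vector. Its variance is at most $\Lambda$, so Gaussian concentration gives $\mathbb P(f(w)<\mu/2)\le e^{-\mu^2/(32\Lambda)}$.

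The sphere has a $\sqrt{n/p}$-net with $e^{O(nL)}$ points, and $\mu^2\gg nL$. So with high probability $f\ge\mu/2$ on the net, and also $\|X\|\le3\sqrt{\Lambda p}$. As $f$ is $\|X\|$-Lipschitz in $w$, we get $f\ge\mu/2-3\sqrt{\Lambda n}\ge\sqrt n$ everywhere.

(ii) The norm $\|X_j\|_4$ is 1-Lipschitz and has mean at most $(3n)^{1/4}$. It exceeds $2n^{1/4}$ with probability at most $e^{-c\sqrt n}$. Take a union bound over $j$.

(iii) For a set $S$ of $B$ columns, put $V_i=\sum_{j\in S}(X_{ij}^2-1)$. Diagonalizing $\Sigma_{SS}$ gives $\mathbb Ee^{tV_i}\le e^{2t^2\Lambda B}$ for $0\le t\le1/(4\Lambda)$. If (iii) fails, then $\sum_{i\in I}V_i>\eta nB$ for some $S$ and some $I\subseteq\{1,\dots,n\}$. With $t=\eta/(4\Lambda)$, this has probability at most $p^B2^ne^{-\eta^2nB/(8\Lambda)}\to0$. ∎

We now prove the theorem. The gain per column is analogous to that in greedy encoding for sparse regression codes [17].

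Let $\epsilon<1/8$, and work on the event of Lemma 1 with $\eta=\epsilon^2/C_0$, where we may assume $C_0\ge1$. At a nonterminal stage, put $J=nG(\mathcal A_k)$ and $g=nd=\sum_i\psi(m_i)z_i$. By Lemma 1(i), at least $n$ entries satisfy $|g_j|\ge(1-\epsilon)\sqrt{2LW}$. They are inactive, since $g$ vanishes on $\mathcal A_k$.

By Taylor's formula and Lemma 1(ii), moving coordinate $j$ by $t\operatorname{sign}g_j$, with $t\ge0$, lowers $J$ by at least
$$t|g_j|-\frac{t^2}2\sum_i\ell''(m_i)X_{ij}^2-C_1nt^3,\tag{A.2}$$
where $C_1$ is absolute. The full stage gains at least this much for every $j$ examined in Step 2.

*Large loss.* Suppose $J\ge\epsilon n$. Then $W\ge\epsilon n/C_0$. By (2.1) and Lemma 1(iii), one of the $B$ largest entries of $|g|$ has
$$\sum_i\ell''(m_i)X_{ij}^2\le W+\eta n\le(1+\epsilon)W.$$
For large $n$ we have $B\le\min\{q,n\}$. Taking $t=\sqrt{2L/W}$ in (A.2) gives a gain of at least
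$$2(1-\epsilon)L-(1+\epsilon)L-O(L^{3/2}n^{-1/2})\ge(1-4\epsilon)L.\tag{A.3}$$

*Small loss.* The largest entry satisfies $|g_j|\ge\sqrt{LW}$. By Cauchy–Schwarz and $\ell''<1$, we have $\sum_i\ell''(m_i)X_{ij}^2\le4\sqrt{nW}$. Take
$$t=c\,(L\min\{L,W\})^{1/4}n^{-1/2}$$
with a small absolute $c$. The two negative terms in (A.2) total at most $(2c+C_1c^2)t\sqrt{LW}$, so the gain is at least $t\sqrt{LW}/2$. By (2.1), this is at least
$$c'n^{-1/2}\min\{LJ^{1/2},(LJ)^{3/4}\}\tag{A.4}$$
for an absolute $c'>0$.

Consider the increasing concave function
$$P(J)=\frac{\sqrt n}{c'}\Big(\frac{2J^{1/2}}L+\frac{4J^{1/4}}{L^{3/4}}\Big).$$
The product of $P'(J)$ and (A.4) is at least one, so each stage lowers $P$ by at least one. Once $J\le\epsilon n$, at most $P(\epsilon n)\le C\sqrt\epsilon/\lambda$ stages remain, for large $n$ and an absolute $C$.

Since $G(\mathcal A_0)\le\log2$, this and (A.3) prove both claims with $O(\sqrt\epsilon)$ in place of $\epsilon$. The event used does not involve the labels or $\mathcal A_0$. ∎

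### A.3 Proof of Theorem 3.2

For any law of the labels and any $f\ge0$,
$$\mathbb Ef(z)\le\mathbb Ef(x)+\mathbb Ef(-x)=2\,\mathbb Ef(x).\tag{A.5}$$
Let $\mathcal B_r=\{u:\|u\|_0\le N,\ \|u\|\le r\}$. For $v,u\in\mathcal B_r$, define
$$\Delta_{v,u}(\xi)=\Phi\big(\xi^\top(v+u)\big)-\Phi\Big(\frac{\xi^\top v}{\sqrt{1+\|u\|_\Sigma^2}}\Big),\qquad D(v,u)=\mathbb E\,\big|\mathbb E[\Delta_{v,u}(z)\mid z^\top v]\big|.$$
By (A.1), $D(v,u)=0$ if $z^\top u$ is centered Gaussian and independent of $z^\top v$.

The next lemma shows that every direction with large $D$ puts mass on one set of $O(n)$ coordinates. Its proof is a Bessel-type list bound, of the kind used to count large Fourier coefficients [10].

**Lemma 2.** *Fix $r\ge1$ and $\delta\in(0,1)$. There are constants $C,c>0$ such that the following holds for large $n$. Every $v\in\mathcal B_r$ has a deterministic set $S(v)$ of at most $Cn$ coordinates with*
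$$u\in\mathcal B_r,\quad D(v,u)>\delta\quad\Longrightarrow\quad\|u_{S(v)}\|\ge c.$$

*Proof.* Call $u\in\mathcal B_r$ *informative* if $D(v,u)>\delta$. Since $\Phi$ is $\frac12$-Lipschitz, (A.1) has two consequences. First, $D(v,u)\le\|u\|_\Sigma$, so informative vectors have $\|u\|_\Sigma>\delta$. Second,
$$\big(\mathbb E|\Delta_{v,u}(x)-\Delta_{v,u'}(x)|^2\big)^{1/2}\le\|u-u'\|_\Sigma.\tag{A.6}$$

Put $\eta=\delta^2/20$. Consider informative vectors $u_1,\dots,u_\nu$ such that
$$|u_j^\top\Sigma w|\le\eta\|w\|_\Sigma\qquad\text{for all }j\text{ and all }w\in\{v,u_1,\dots,u_{j-1}\}.\tag{A.7}$$
We claim that $\nu\le4/\delta^2$.

Choose measurable $\chi_j:\mathbb R\to[-1,1]$ so that $f_j(\xi)=\chi_j(\xi^\top v)\Delta_{v,u_j}(\xi)$ satisfies $\mathbb Ef_j(z)>\delta$. Note that $|f_j|\le1$.

For $i<j$, apply Gram–Schmidt without normalization to $v,u_i,u_j$ in the $\Sigma$ inner product. This moves $u_i$ by at most $\eta$, and it moves $u_j$ by at most
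$$\eta+\frac{\eta\|u_i\|_\Sigma+\eta^2}{\|u_i\|_\Sigma-\eta}\le4\eta.$$
Keep $\chi_i$ and $\chi_j$ unchanged. After this replacement, $f_i(x)$ and $f_j(x)$ are independent and centered given $x^\top v$, by (A.1). So (A.6) gives $|\mathbb Ef_i(x)f_j(x)|\le5\eta$ for the original functions. By (A.5),
$$\nu^2\delta^2\le\mathbb E\Big(\sum_jf_j(z)\Big)^2\le2\nu+10\eta\nu^2=2\nu+\tfrac12\nu^2\delta^2,$$
which proves the claim.

Now take a sequence satisfying (A.7) that cannot be extended. For each nonzero $w\in\{v,u_1,\dots,u_\nu\}$, the vector $\Sigma w/\|w\|_\Sigma$ has Euclidean norm at most $\sqrt\Lambda$. Let $S(v)$ collect the $n$ coordinates of largest magnitude from each of these vectors. Their remaining entries are at most $\sqrt{\Lambda/n}$ in magnitude.

Any informative $u$ violates the inequality in (A.7) for one such $w$. Since $\|u\|_1\le r\sqrt N$, we obtain
$$\eta<\sqrt\Lambda\,\big(\|u_{S(v)}\|+rL^{-1/2}\big).$$
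As $L\to\infty$, we may take $c=\eta/(2\sqrt\Lambda)$. ∎

We iterate Lemma 2 by an energy argument, as in weak regularity lemmas [8].

**Lemma 3.** *Fix $\epsilon>0$. With high probability, for every $\beta$ with $\|\beta\|_0\le N$, there is a vector $b$ supported in $\operatorname{supp}\beta$ such that*
$$R(b)+\lambda\|b\|_0\le\widehat R(\beta)+\lambda\|\beta\|_0+\epsilon,\qquad\big|\mathbb E\,\Phi(z^\top\beta)-\mathbb E\,\Phi(z^\top b)\big|\le\epsilon.$$

*Proof.* It suffices to obtain an absolute multiple of $\epsilon$ in both bounds.

*Step 1: discretization.* For fixed $r$, let $\mathcal G_r=\mathcal B_r\cap n^{-1/2}\mathbb Z^p$. Rounding toward zero maps $\mathcal B_r$ into $\mathcal G_r$ with Euclidean error at most $L^{-1/2}$.

A given support carries at most $(2e(1+rn/N))^N=e^{o(n)}$ grid vectors, as one sees by counting integer vectors of $\ell_1$ norm at most $rn$. Also $\binom pk\le e^{kL}(en/k)^k$. Hence, uniformly in $k\le N$,
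$$\#\{u\in\mathcal G_r:\|u\|_0=k\}\le e^{kL+o(n)}.\tag{A.8}$$

For each $|\mathcal A|\le N$, the bound $\|X_{\mathcal A}\|\le4\sqrt{\Lambda n}$ fails with probability at most $e^{-2n}$. So with high probability it holds for all such $\mathcal A$.

Let $\varphi$ be locally Lipschitz with $|\varphi'(m)|\le1+|m|$ almost everywhere, and let $\beta,\beta'\in\mathcal B_r$ have nested supports. On the event above, Cauchy–Schwarz shows that the empirical means of $\varphi(z^\top\beta)$ and $\varphi(z^\top\beta')$ differ by $O(\|\beta-\beta'\|)$. The same holds for population means. Thus rounding changes all the means below by $o(1)$, uniformly.

*Step 2: bounded norm.* By dominated convergence, we can fix $r\ge1$, depending only on $\epsilon$ and $\Lambda$, such that
$$\mathbb E\exp\{4\epsilon^{-1}\ell(|x^\top u|)\}\le e\qquad\text{whenever }\|u\|\ge r/2.$$
For such $u$, the population mean of $\ell(|x^\top u|)$ is at most $\epsilon$. The empirical mean exceeds $\epsilon$ with probability at most $e^{-3n}$. By (A.8) and rounding, with high probability the empirical mean is at most $2\epsilon$ for all $u\in\mathcal B_r$ of norm $r$.

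For $0<\theta\le1$,
$$\ell(\theta m)\le\ell(m)+\ell(\theta|m|),\qquad|\Phi(m)-\Phi(\theta m)|\le\ell(\theta|m|).\tag{A.9}$$
So shrinking a longer $\beta$ to norm $r$ raises $\widehat R$ by at most $2\epsilon$ and changes $\mathbb E\,\Phi(z^\top\beta)$ by at most $\epsilon$. It remains to treat $\beta\in\mathcal G_r$.

*Step 3: decomposition.* The moments $\mathbb E\,\ell(z^\top b)^2$ are uniformly bounded on $\mathcal B_r$. We can therefore fix $M$ so that $\ell_M=\min\{\ell,M\}$ satisfies $\mathbb E\,\ell_M(z^\top b)\ge R(b)-\epsilon$ there. Put $\delta=\epsilon e^{-M}$, enlarging $M$ if necessary so that $\delta<1$.

Given $\beta\in\mathcal G_r$, start with $v=0$ and $u=\beta$. While $D(v,u)>\delta$, transfer the entries of $u$ in $S(v)$ to $v$. Each round lowers $\|u\|^2$ by at least $c^2$, so there are at most $r^2/c^2$ rounds. At the end,
$$\beta=v+u,\qquad\|\beta\|_0=\|v\|_0+\|u\|_0,\qquad D(v,u)\le\delta.$$

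In each round, the increment is a grid vector with at most $N$ nonzero entries. These lie in a set of size at most $Cn$ determined by the current $v$, so there are $e^{o(n)}$ possible increments. Consequently, all the final vectors $v$ belong to a deterministic family $\mathcal C$ of size $e^{o(n)}$.

Set $b=v/\sqrt{1+\|u\|_\Sigma^2}$. Then $|\mathbb E\,\Phi(z^\top\beta)-\mathbb E\,\Phi(z^\top b)|\le\delta$, which is the second assertion.

*Step 4: union bounds.* Conditioning on $z^\top v$ gives
$$\mathbb E\,e^{\ell_M(z^\top b)-\ell(z^\top\beta)}=\mathbb E\,\frac{\Phi(z^\top\beta)}{\max\{\Phi(z^\top b),e^{-M}\}}\le1+e^MD(v,u)\le e^\epsilon.$$
By Markov's inequality, the bound
$$\frac1n\sum_i\ell_M(z_i^\top b)\le\widehat R(\beta)+\lambda\|u\|_0+2\epsilon\tag{A.10}$$
fails with probability at most $e^{-L\|u\|_0-\epsilon n}$. By (A.8) and $|\mathcal C|=e^{o(n)}$, at most $e^{kL+o(n)}$ vectors $\beta$ have $\|u\|_0=k$. Hence, with high probability, (A.10) holds throughout $\mathcal G_r$.

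Finally, apply Hoeffding's inequality to the $e^{o(n)}$ vectors $\theta v$ with $v\in\mathcal C$ and $\theta\in\{0,1/n,\dots,1\}$. Step 1 extends the resulting bound to all $\theta\in[0,1]$. With high probability, the left side of (A.10) is therefore always at least
$$\mathbb E\,\ell_M(z^\top b)-\epsilon\ge R(b)-2\epsilon.$$
Adding $\lambda\|b\|_0=\lambda\|v\|_0$ to both sides proves the first assertion. ∎

We now prove the theorem. Fix a small $\epsilon>0$.

*Lower bounds.* By Lemma 3, with high probability,
$$\inf_{\|\beta\|_0\le T}\widehat R(\beta)\ge(H_T-\lambda T)_+-\epsilon\qquad\text{for all }T\le N.\tag{A.11}$$
For $T>N$ this is trivial. At $T=T^*$ the left side is zero, so $\lambda T^*\ge H-\epsilon$.

*Upper bounds.* Take $r$ as in Step 2. By (A.9), for each $T\le N$ there is a deterministic $b_T\in\mathcal B_r$ with
$$\|b_T\|_0\le T,\qquad R(b_T)+\lambda\|b_T\|_0\le H_T+2\epsilon.$$
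By Chebyshev's inequality, outside an event of probability $O(N/n)=o(1)$,
$$\widehat R(b_T)+\lambda\|b_T\|_0\le H_T+3\epsilon\qquad\text{for all }T\le N.\tag{A.12}$$
Start the algorithm at $\operatorname{supp}b_T$ and run it for $T-\|b_T\|_0$ stages. Theorem 3.1 gives
$$\inf_{\|\beta\|_0\le T}\widehat R(\beta)\le(H_T-\lambda T)_++4\epsilon.$$
Running from $\operatorname{supp}b_N$ until termination gives $\lambda T^*\le H+4\epsilon<1$. In particular, both terms in (3.2) vanish for $T>N$. Since $\epsilon$ is arbitrary, (3.1) and (3.2) follow. ∎

### A.4 Proof of Theorem 3.3

Since $H+\epsilon<1$, we have $\|\beta\|_0\le N$. As $t\to\infty$, we have $\widehat R(t\beta)\to0$ and $\mathbb E\,\Phi(-tz^\top\beta)\to\operatorname{err}(\beta)$. Choose $t$ so that both are within $\epsilon$ of their limits, and apply Lemma 3 to $t\beta$. ∎

### A.5 Proof of Theorem 3.4

The initial stages are handled by the usual $\ell_1$ argument for fully corrective greedy methods [15]. Take $b=b_K$ from (A.12), so that $\|b\|_1^2\le r^2K$.

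At the current restricted minimizer, $d^\top\beta=0$. Convexity then gives
$$G(\mathcal A_k)-\widehat R(b)\le d^\top b\le\|d\|_\infty\|b\|_1.$$
Since $\ell''<1$ and $\|X_j\|^2\le4n$, the stage lowers $G$ by at least $\|d\|_\infty^2/8$. So within $8r^2K/\epsilon^2=o(1/\lambda)$ stages,
$$G(\mathcal A_k)\le\widehat R(b)+\epsilon\le H+4\epsilon+o(1).$$

Apply Theorem 3.1 from that stage. For large $n$, the algorithm stops at size at most $(H+6\epsilon)/\lambda$. Also $G(\mathcal A_T)\le(H-\lambda T)_++6\epsilon$ for all $T\ge\alpha/\lambda$. The matching lower bounds are (3.1) and (A.11), since $H_T\ge H$. ∎

### A.6 Proof of Theorem 4.1

For any $b$, the margin $z^\top b$ has the law of $aU+sZ$, where $a=b^\top\Sigma v$ and $s^2=\|b\|_\Sigma^2-a^2$. The function $f(a,s)=\mathbb E\,\ell(aU+sZ)$ on $\mathbb R^2$ does not depend on $n$. It is strictly convex and even in $s$. It is also coercive, because every nonzero combination $aU+sZ$ is negative with positive probability. Its unique minimizer is therefore $(a^*,0)$.

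With $K=\|v\|_0$, we obtain $h\le H\le H_K\le h+\lambda K$. This gives the threshold and the hypothesis of Theorem 3.4.

Finally, $f(a,s)\to h$ forces $(a,s)\to(a^*,0)$, and hence $\mathbb E\,\Phi(-aU-sZ)\to\mathbb E\,\Phi(-a^*U)$. By (3.1), Theorem 3.3 applies to all sparsest separators with high probability. Letting $\epsilon\downarrow0$ completes the proof. ∎

The limit in Section 4.2 is an instance of tempered overfitting in the sense of [12]. Manoj and Srebro [13] proved such behavior for the shortest interpolating program.
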